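\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\textbf{It is undecidable whether Gaussian antithetic variates help}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\xi$ be a standard normal vector. An antithetic scheme for $\E[f(\xi)]$
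averages $f$ over finitely many jointly Gaussian copies of $\xi$. We prove that,
for every $0<\varepsilon<1/2$, no algorithm distinguishes the quartic polynomials
$f$ for which some scheme leaves less than a fraction $\varepsilon$ of the crude
Monte Carlo variance from those for which every scheme leaves at least a fraction
$1-\varepsilon$, at an equal number of evaluations. Degree four is the threshold:
the optimum has a closed form for quadratic forms and can be computed within a
factor of two for cubics. For a single antithetic matrix $A\in O(N)$, it is
NP-hard under randomised reductions to tell whether the least correlation of
$f(\xi)$ and $f(A\xi)$ is close to $-1$ or close to being non-negative.
\end{abstract}

\section{Introduction}

Many prices of financial derivatives are computed as an expectation $\E[f(\xi)]$,
where the standard normal vector $\xi\in\R^N$ drives a path of the underlying
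assets and $f$ is the payoff. With $k$ independent paths, the crude Monte Carlo
estimator has variance $\Var[f(\xi)]/k$. The \textbf{\textit{antithetic variates}}
of Hammersley, Morton and Mauldon \cite{HM,HMa} try to do better by making the
paths dependent without changing the law of any one of them. The textbook choice
pairs $\xi$ with $-\xi$.

Del Ba\~no Rollin and L\'azaro-Cam\'{\i} \cite{BL} proposed to pair $\xi$ with
$A\xi$, for an orthogonal matrix adapted to the payoff, and so to solve
\begin{equation}\label{eq:pair}
\min_{A\in O(N)}\Cov\big(f(\xi),f(A\xi)\big).
\end{equation}
Their annealing algorithm found a useful matrix for an option on a covariance
swap, where $-\Id$ fails, but it took far longer than the simulation it was meant
to accelerate. They hoped for a faster algorithm, and began a programme to
describe the optimal antithetics of complex payoffs.

There is no reason to stop at two paths. By a \textbf{\textit{scheme}} we mean
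jointly Gaussian vectors $\xi_1,\dots,\xi_k$, each of law $\mathcal N(0,\Id_N)$,
together with weights $w_i\ge0$ whose sum is $k$. Equivalently, $\xi_i$ consists
of the first $N$ coordinates of $A_i\xi$, where $\xi$ is a standard normal vector
of some dimension $M\geq N$ and $A_i\in O(M)$. The estimator
$\frac1k\sum_iw_if(\xi_i)$ is unbiased. Its \textbf{\textit{variance ratio}} to
the crude estimator with the same number of evaluations is
\begin{equation}\label{eq:ratio}
\frac{\Var\big[\sum_{i=1}^kw_if(\xi_i)\big]}{k\Var[f(\xi_1)]}.
\end{equation}
We write $\rho(f)\in[0,1]$ for the infimum of (\ref{eq:ratio}) over all $k$ and all
schemes. Gaussian antithetics are useless for $f$ when $\rho(f)=1$, and
in general they can save a factor of up to $1/\rho(f)$ in evaluations.

The first thing one would like to know about a payoff is whether there is
anything to be saved. We prove that this cannot be found out.
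\emph{For every $0<\varepsilon<1/2$, no algorithm, however slow, distinguishes
$\rho(f)<\varepsilon$ from $\rho(f)\ge1-\varepsilon$, even when $f$ is a
polynomial of degree four with rational coefficients.} A saving of a factor of a
million cannot be told from a saving of at most one part in a million. The
payoffs in the proof are explicit combinations of variance swaps and of products
of two variance swaps. The original problem (\ref{eq:pair}) is decidable for
polynomials, but we show that it is NP-hard with the same extreme gap. So the
slowness observed in \cite{BL} cannot be cured for general payoffs, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.

Antithetic schemes with many paths are studied in \cite{CM} and surveyed in
\cite{CCFR}. Ren, Zhao and Ermon \cite{RZE} train their correlations
numerically, and optimal schemes for particular objectives are identified in
\cite{CLP,JSW}. We are not aware of an earlier undecidability or hardness theorem
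for the choice of an antithetic scheme. Our source of undecidability is the
theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen
\cite{JNVWY}. The closest uses of it that we know are those of Gangbo, Jekel, Nam
and Shlyakhtenko \cite{GJNS}, on optimal couplings of non-commuting variables, and
of Wydaeghe \cite{Wy}, who encodes projections of unbounded dimension in the
capacity of a Gaussian network. What is new here is a way of making the variance
of one scalar estimator test a whole system of relations between subspaces, so
that almost all of the variance is at stake.

\subsection{Contents}

Section \ref{sec:games} recalls the undecidability of label cover with matrix
labels and derives the estimate that we need from it.

Section \ref{sec:payoffs} turns a game into payoffs. Each window of returns,
taken over all paths, spans a subspace of Gaussian variables. The variance
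cancels when these subspaces win the game, and hardly at all when the game cannot
be won.

Section \ref{sec:main} contains the main theorem and its consequences. Section
\ref{sec:examples} treats quadratic and cubic payoffs, and Section
\ref{sec:single} treats a single antithetic matrix. Some standard matrix
inequalities are collected in the Appendix.

\subsection{Notation}

We write $\|B\|_1$, $\|B\|_2$ and $\|B\|_\infty$ for the trace, Hilbert--Schmidt
and operator norms of a matrix, and $\tau$ for the trace divided by the
dimension. Projections are orthogonal, and $B\le B'$ refers to the positive
semidefinite order. For a symmetric matrix $B$ and a standard normal vector
$\xi$, set $[B]=\langle\xi,B\xi\rangle-\tr B$, so that
\begin{equation}\label{eq:quad}
\E\big([B][B']\big)=2\tr(BB').
\end{equation}
For $x\in\R^d$, let
\[
\chi(x)=\frac{|x|^2-d}{\sqrt{2d}}.
\]
This is the payoff of a variance swap on $d$ standard normal returns, normalised
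to have mean zero and variance one. For Wiener chaos and Wick products we refer
to \cite{Janson}. We abbreviate $\Var[f(\xi)]$ to $\Var f$.

\section{Games with matrix labels\label{sec:games}}

A \textbf{\textit{game}} $\G$ consists of two disjoint finite sets of questions,
with union $\mathcal Q$, a finite set $\Sigma$ of labels, a finite set
$\mathcal B$ of values and a finite non-empty set $\mathcal E$ of edges. An edge
$e$ has an endpoint $e^+$ in the first set of questions and an endpoint $e^-$ in
the second, and it carries two maps $\pi_e^+,\pi_e^-:\Sigma\to\mathcal B$.
Parallel edges are allowed, and every question lies on an edge. We write $\Av_e$
for the uniform average over edges.

A \textbf{\textit{strategy}} is a dimension $D$ and, for each question $q$, a
family $(\Lambda^q_a)_{a\in\Sigma}$ of projections of $\mathbb C^D$ with sum
$\Id$. Its value is
\[
\Av_e\sum_{\pi_e^+(a)=\pi_e^-(a')}\tau\big(\Lambda^{e^+}_a\Lambda^{e^-}_{a'}\big),
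\]
and $\omega(\G)$ is the supremum of the values of all strategies. Writing a
complex matrix as a real one of twice the size shows that real projections give
the same supremum.

\begin{theorem}[\cite{JNVWY,DSV}]\label{thm:mip}
For every rational $s>0$ there is an algorithm that maps a Turing machine to a
game $\G$, such that $\omega(\G)=1$ if the machine halts on the empty input and
$\omega(\G)\le s$ otherwise.
\end{theorem}

The theorem holds already for label cover, where $\pi_e^-$ is the identity. It
follows from \cite{JNVWY} by oracularisation and the parallel repetition theorem
of \cite{DSV}. It is stated in this form in \cite[Sections 1.3.2 and 3.2]{MS},
where $\omega$ is called the noncommutative value; see also
\cite[Theorem 10]{CMPS}. Rational edge weights are replaced here by
multiplicities.

\subsection{Mixing games}

Call a game \textbf{\textit{$\lambda$-mixing}} if, for all maps $\varphi,\psi$
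from the questions to a real Hilbert space,
\begin{equation}\label{eq:mix}
\Av_e\langle\varphi(e^+),\psi(e^-)\rangle\le
\big\langle\Av_e\varphi(e^+),\Av_e\psi(e^-)\big\rangle
+\lambda\big(\Av_e\|\varphi(e^+)\|^2\cdot\Av_e\|\psi(e^-)\|^2\big)^{1/2}.
\end{equation}
Mixing can be obtained by hiding the real question among irrelevant ones, a
device that goes back to Feige and Kilian \cite{FK}.

\begin{lemma}\label{lem:mix}
From a game $\G$ and an integer $t\ge1$ one can compute a $(1/t)$-mixing game
$\G'$ with $\omega(\G')=\omega(\G)$ whose number of edges is a perfect square.
\end{lemma}

\begin{proof}
The questions and labels of $\G'$ are $t$-tuples of those of $\G$. An edge is an
index $j\le t$ together with two tuples $(e_1,\dots,e_t)$ and $(e'_1,\dots,e'_t)$
of edges of $\G$ such that $e_j=e'_j$. Its endpoints are $(e_i^+)_{i\le t}$ and
$(e_i'^{\,-})_{i\le t}$, and its two maps are $\pi^\pm_{e_j}$ applied to the $j$th
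label.

The $t$th tensor power of a strategy for $\G$ has the same value in $\G'$.
Conversely, take a strategy for $\G'$ and fix $j$ and all $e_i,e_i'$ with
$i\neq j$. Summing its projections over all labels but the $j$th gives a strategy
for $\G$. Averaging over what was fixed proves $\omega(\G')\le\omega(\G)$.

To prove (\ref{eq:mix}) we may assume that $\varphi$ and $\psi$ have mean zero.
Each endpoint of a random edge has independent coordinates and is independent of
$j$. Let $\varphi_j$ and $\psi_j$ be the conditional means of $\varphi$ and $\psi$
given the $j$th coordinate. Given $j$ and $e_j$ the two endpoints are independent,
so the left side of (\ref{eq:mix}) is
$\frac1t\sum_j\Av_e\langle\varphi_j(e^+),\psi_j(e^-)\rangle$, now averaged over the
edges of $\G$. The $\varphi_j$ are orthogonal projections of $\varphi$ onto
mutually orthogonal subspaces of $L^2$, and likewise the $\psi_j$. The
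Cauchy--Schwarz and Bessel inequalities give (\ref{eq:mix}) with $\lambda=1/t$.
Finally, repeat every edge as many times as there are edges.
\end{proof}

\subsection{Labelled vectors}

A scheme will provide us with families of vectors that need be neither orthogonal
nor complete. Suppose that each question $q$ is given a real $M\times R$ matrix
$U_q$, each column of which has a label in $\Sigma$. For an edge $e$ and
$b\in\mathcal B$, let $\Delta^\pm_{e,b}$ be the diagonal projection of $\R^R$ that
selects the columns of $U_{e^\pm}$ whose label is sent to $b$ by $\pi_e^\pm$. For
an $R\times R$ matrix $C$, put
\[
\Phi_e(C)=\sum_{b\in\mathcal B}\Delta^+_{e,b}\,C\,\Delta^-_{e,b}.
\]
Thus $\Phi_e(U_{e^+}^\top U_{e^-})$ keeps the inner products of those pairs of
columns whose labels agree on $e$. The first estimate uses correlated sampling,
in the manner of Holenstein \cite{Hol}.

\begin{lemma}\label{lem:sample}
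If $\|U_q\|_\infty^2\le K$ for all $q$, then
\[
\Av_e\|\Phi_e(U_{e^+}^\top U_{e^-})\|_2^2\le2K^2R\,\omega(\G).
\]
\end{lemma}

\begin{proof}
Adjoin to $\R^M$ one copy of $\R^R$ for each question. The resulting space has
dimension $D\ge2R$. Let $\widetilde U_q$ have the component $U_q/\sqrt K$ in
$\R^M$, the component $(\Id-U_q^\top U_q/K)^{1/2}$ in the copy belonging to $q$,
and no other. Its columns are orthonormal, and
$\widetilde U_{e^+}^\top\widetilde U_{e^-}=U_{e^+}^\top U_{e^-}/K$. Let $P_a^q$
project onto the span of its columns with label $a$, and let $P^q=\sum_aP^q_a$,
which has rank $R$. Then
\[
\alpha_e:=\sum_{\pi_e^+(a)=\pi_e^-(a')}\tau(P_a^{e^+}P_{a'}^{e^-})
=\frac{\|\Phi_e(U_{e^+}^\top U_{e^-})\|_2^2}{K^2D}.
\]
On $(\R^D)^{\otimes h}$ define
\[
\Lambda_a^q=\sum_{j=1}^h(\Id-P^q)^{\otimes(j-1)}\otimes P^q_a\otimes\Id^{\otimes(h-j)}.
\]
For fixed $q$, all these summands are mutually orthogonal projections. Adding
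$(\Id-P^q)^{\otimes h}$ to one of the $\Lambda^q_a$ gives a strategy. The trace of
a product of two projections is non-negative, so we may bound its value from
below by keeping only the terms with the same $j$ at both endpoints. Since
$\tau\big((\Id-P^{e^+})(\Id-P^{e^-})\big)\ge1-2R/D\geq0$, we obtain
\[
\omega(\G)\ge\Av_e\alpha_e\sum_{j=1}^h(1-2R/D)^{j-1}.
\]
The sum tends to $D/(2R)$ as $h\to\infty$.
\end{proof}

In a mixing game, the bounds on the individual operator norms can be replaced by
a single bound on an average. This is important because a scalar payoff will give
us only one such bound.

\begin{lemma}\label{lem:overlap}
Let $0<\theta<1$ and let $\G$ be $\theta^2$-mixing with
$\omega(\G)\le\theta^{14}/32$. Put $Y_q=U_qU_q^\top$. If $\tr Y_q\le R$ for all
$q$ and $\|\Av_e(Y_{e^+}+Y_{e^-})\|_2\le2\sqrt R/\theta$, then
\[
\Av_e\|\Phi_e(U_{e^+}^\top U_{e^-})\|_1\le4\theta R.
\]
\end{lemma}

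\begin{proof}
Let $K=4\theta^{-6}$. Split the singular value decomposition of $U_q$ as
$U_q=U_q^\flat+U_q^\sharp$, where $U_q^\sharp$ carries the singular values above
$\sqrt K$. Then
\begin{equation}\label{eq:split}
U_{e^+}^\top U_{e^-}=(U_{e^+}^\flat)^\top U_{e^-}^\flat
+(U_{e^+}^\sharp)^\top U_{e^-}+(U_{e^+}^\flat)^\top U_{e^-}^\sharp .
\end{equation}
An $R\times R$ matrix satisfies $\|C\|_1\le\sqrt R\,\|C\|_2$. By Lemma
\ref{lem:sample}, the first term therefore contributes at most
$RK\sqrt{2\omega(\G)}\le\theta R$.

For the second term take $\varphi(q)=(U_q^\sharp U_q^{\sharp\top})^{1/2}$ and
$\psi(q)=Y_q^{1/2}$. Both have Hilbert--Schmidt norm at most $\sqrt R$. Moreover
$0\le\varphi(q)\le Y_q/\sqrt K$, whence
\[
\|\Av_e\varphi(e^+)\|_2\le\frac{2\sqrt R}{\theta\sqrt K}=\theta^2\sqrt R.
\]
Mixing gives $\Av_e\tr\big(\varphi(e^+)\psi(e^-)\big)\le2\theta^2R$. By Lemma
\ref{lem:matrix}(i) of the Appendix and Jensen's inequality,
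$\Av_e\|(U_{e^+}^\sharp)^\top U_{e^-}\|_1\le\sqrt2\,\theta R$. The third term of
(\ref{eq:split}) has the same bound: exchange the two endpoints and take
$\psi(q)=(U_q^\flat U_q^{\flat\top})^{1/2}$. Since $\Phi_e$ does not increase the
trace norm (Lemma \ref{lem:matrix}(iii)) and $1+2\sqrt2<4$, the lemma follows.
\end{proof}

\section{Payoffs built from variance swaps\label{sec:payoffs}}

Throughout this section $\theta\le1/13$ is the reciprocal of an integer, and $\G$
is a game whose number of edges $n$ is a perfect square. Let $d_q$ be the number
of edges at the question $q$, so that $1\le d_q\le n$ and $\sum_qd_q=2n$.

Set $m=|\Sigma|/\theta$. Each question $q$ is given a set $V_q$ of $m$
\textbf{\textit{windows}}, and $V$ is the disjoint union of these sets. A
\textbf{\textit{labelling}} is a map $\ell:V\to\Sigma$. The pairs $c=(e,b)$ in
$\mathcal C=\mathcal E\times\mathcal B$ are called \textbf{\textit{constraints}}.
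Given a labelling, put
\[
V_c^\pm=\{v\in V_{e^\pm}:\pi_e^\pm(\ell(v))=b\}.
\]
For a fixed edge $e$ and a fixed sign, these sets partition $V_{e^\pm}$. Hence
\begin{equation}\label{eq:count}
\sum_{c}\big(|V_c^+|+|V_c^-|\big)=2mn.
\end{equation}
Number the constraints $1,\dots,|\mathcal C|$ and choose the dimensions
\begin{equation}\label{eq:dims}
r_c=2g^{2c},\qquad L=2g^{2|\mathcal C|+2},\qquad\text{where }g=n|\mathcal C|^2/\theta^3.
\end{equation}
A path consists of a block $z_c\in\R^{r_c}$ for each constraint and a block
$x_v\in\R^L$ for each window.

\begin{definition}
The payoff associated with the labelling $\ell$ is
\begin{equation}\label{eq:payoff}
f_\ell=\sum_{c}\chi(z_c)\Big(\sum_{v\in V_c^+}\chi(x_v)-\sum_{v\in V_c^-}\chi(x_v)\Big)
+\frac{\theta}{\sqrt n}\sum_qd_q\sum_{v\in V_q}\chi(x_v).
\end{equation}
\end{definition}

This is a polynomial of degree four. Its coefficients are rational because
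$2r_c$, $2L$ and $n$ are squares. The functions $\chi(z_c)\chi(x_v)$ and
$\chi(x_v)$ are orthonormal, so (\ref{eq:count}) and $\sum_qd_q^2\le2n^2$ give
\begin{equation}\label{eq:varf}
2mn\le\Var f_\ell\le2mn(1+\theta^2).
\end{equation}
The first sum in (\ref{eq:payoff}) asks the windows in $V_c^+$ to offset those in
$V_c^-$. The very different sizes of the blocks $z_c$ keep one constraint from
offsetting another. The second sum is a small long position in variance, which
penalises any scheme that reuses the same Gaussian variables too often.

\subsection{A winning strategy gives an antithetic scheme}

\begin{proposition}\label{prop:yes}
If $\omega(\G)=1$, then for some labelling $\ell$ there is a scheme with equal
weights whose variance ratio for $f_\ell$ is at most $10\theta$.
\end{proposition}

\begin{proof}
Take a real strategy of value at least $1-\theta$. After tensoring with $\Id_m$,
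its dimension is $D=mk_0$ for an integer $k_0$. For each $q$, form an orthonormal
basis of $\R^D$ by listing, one label after another, orthonormal bases of the
ranges of the $\Lambda_a^q$. Cut the list into $m$ consecutive groups
$u_{v,1},\dots,u_{v,k_0}$, indexed by $v\in V_q$. Let $P_v$ project onto the span
of the group $v$, and let $\ell(v)$ be the label of its first vector. Fewer than
$|\Sigma|$ groups contain more than one label. So, for each $q$, at most
$|\Sigma|k_0=\theta D$ basis vectors have a label different from that of their
group.

For $c=(e,b)$ put $P_c^\pm=\sum_{v\in V_c^\pm}P_v$ and
$\Lambda_c^\pm=\sum_{\pi_e^\pm(a)=b}\Lambda_a^{e^\pm}$. These two matrices are
diagonal in the basis chosen for $e^\pm$, and therefore
$\sum_b\|P_{e,b}^\pm-\Lambda_{e,b}^\pm\|_2^2\le2\theta D$ for every edge. The
bound on the value of the strategy says that
$\Av_e\sum_b\|\Lambda_{e,b}^+-\Lambda_{e,b}^-\|_2^2\le2\theta D$. It follows that
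\begin{equation}\label{eq:close}
\sum_c\|P_c^+-P_c^-\|_2^2\le18\,\theta nD.
\end{equation}

Identify $V$ with $\mathbb Z/p\mathbb Z$, where $p=|V|$. Take independent standard
normal vectors $z_c$ and independent $L\times D$ matrices $\Gamma_j$,
$j\in\mathbb Z/p\mathbb Z$, with independent standard normal entries. The scheme
has $k=k_0p$ paths, indexed by $(i,j)$. All paths share the blocks $z_c$, and the
path $(i,j)$ has
\[
x_v^{(i,j)}=\Gamma_{j+v}\,u_{v,i}.
\]
Within one path different windows use different matrices, so each path is
standard normal. For real numbers $\alpha_v$ and $B=\sum_v\alpha_vP_v$,
\[
\sum_{i,j}\sum_v\alpha_v\,\chi(x_v^{(i,j)})
=\frac1{\sqrt{2L}}\sum_j\big(\tr(\Gamma_jB\Gamma_j^\top)-L\tr B\big).
\]
By (\ref{eq:quad}) this has mean zero and variance $p\|B\|_2^2$. The variables
$\chi(z_c)$ are centred, orthonormal and independent of the $\Gamma_j$, and
$\sum_{v\in V_q}P_v=\Id_D$. So the sum of $f_\ell$ over all paths has variance
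\[
p\sum_c\|P_c^+-P_c^-\|_2^2+p\,\frac{\theta^2}{n}\,\|2n\Id_D\|_2^2
\le pnD\,(18\theta+4\theta^2).
\]
As $k\Var f_\ell\ge2kmn=2pnD$, the ratio is at most $9\theta+2\theta^2\le10\theta$.
\end{proof}

\subsection{A losing game defeats every scheme}

\begin{proposition}\label{prop:no}
If $\G$ is $\theta^2$-mixing and $\omega(\G)\le\theta^{14}/32$, then
$\rho(f_\ell)\ge1-13\theta$ for every labelling $\ell$.
\end{proposition}

\begin{proof}
Take any scheme with $k$ paths and weights $w_i$, and express its paths as linear
functions of one standard normal vector $\xi\in\R^M$. The blocks of the $i$th path
then satisfy
\[
|x_v^{(i)}|^2=\langle\xi,P_{v,i}\,\xi\rangle,\qquad
|z_c^{(i)}|^2=\langle\xi,Z_{c,i}\,\xi\rangle
\]
for projections $P_{v,i}$ of rank $L$ and $Z_{c,i}$ of rank $r_c$. Put $R=kmL$ and
\[
S_q=\sum_iw_i\sum_{v\in V_q}P_{v,i},\qquad
S=\frac1n\sum_qd_qS_q,\qquad
D_{c,i}=\sum_{v\in V_c^+}P_{v,i}-\sum_{v\in V_c^-}P_{v,i}.
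\]
Note that $\tr S_q=R$ and $S=\Av_e(S_{e^+}+S_{e^-})$. We have
$F:=\sum_iw_if_\ell(\xi_i)=F_4+F_2$, where
\[
F_4=\sum_{c,i}\frac{w_i\,[Z_{c,i}]\,[D_{c,i}]}{2\sqrt{r_cL}},\qquad
F_2=\frac{\theta\sqrt n}{\sqrt{2L}}\,[S].
\]
Within one path the blocks are independent, so $F_4$ lies in the fourth Wiener
chaos, while $F_2$ lies in the second. They are orthogonal, and since
$2mnk=2nR/L$,
\begin{equation}\label{eq:two}
\frac{\Var F}{2mnk}=\frac{L\,\E[F_4^2]}{2nR}+\frac{\theta^2\|S\|_2^2}{2R}.
\end{equation}
By (\ref{eq:varf}) it suffices to show that (\ref{eq:two}) is at least
$1-12\theta$. The second term takes care of this unless
\begin{equation}\label{eq:crowd}
\|S\|_2\le2\sqrt R/\theta,
\end{equation}
which we assume from now on.

\medskip\noindent\emph{Step 1: separating the two kinds of block.}
Let $\Pi$ project onto the orthogonal complement of the ranges of all the
$Z_{c,i}$. By (\ref{eq:dims}), the rank of $\Id-\Pi$ is at most
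$k\sum_cr_c\le2kL/g^2\le\theta^4R$. The Cauchy--Schwarz inequality and
(\ref{eq:crowd}) give $\tr((\Id-\Pi)S)\le2\theta R$, that is,
\begin{equation}\label{eq:loss}
\tr(\Pi S\Pi)\ge2R(1-\theta).
\end{equation}
Let $F'$ be obtained from $F_4$ by replacing each $D_{c,i}$ with $\Pi D_{c,i}\Pi$.
Condition on $(\Id-\Pi)\xi$, which determines all the $[Z_{c,i}]$ and is
independent of $\Pi\xi$. Then $F'$ is a centred quadratic form in $\Pi\xi$, and
$F_4-F'$ is an affine function of $\Pi\xi$. So these two variables are orthogonal.
By independence and (\ref{eq:quad}),
\begin{equation}\label{eq:H}
L\,\E[F_4^2]\ge L\,\E[F'^2]=\Big\|\sum_cH_c\Big\|_2^2,\qquad
H_c=\frac1{\sqrt{r_c}}\sum_iw_i\,Z_{c,i}\otimes\Pi D_{c,i}\Pi .
\end{equation}

\medskip\noindent\emph{Step 2: different constraints hardly interact.}
If $c\ne c'$, then
\[
0\le\tr(Z_{c,i}Z_{c',j})\le\min(r_c,r_{c'})\le\sqrt{r_cr_{c'}}\,/g .
\]
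Let $T_i=\sum_{v\in V}\Pi P_{v,i}\Pi$. Each $\Pi D_{c,i}\Pi$ is a difference of two
positive semidefinite matrices whose sum is at most $T_i$. Hence
$|\tr(\Pi D_{c,i}\Pi D_{c',j}\Pi)|\le\tr(T_iT_j)$. Also
$0\le\sum_iw_iT_i\le n\,\Pi S\Pi$. Using (\ref{eq:crowd}) and the value of $g$,
\begin{equation}\label{eq:cross}
\sum_{c\ne c'}|\tr(H_cH_{c'})|
\le\frac{|\mathcal C|^2}{g}\Big\|\sum_iw_iT_i\Big\|_2^2
\le\frac{|\mathcal C|^2n^2}{g}\cdot\frac{4R}{\theta^2}=4\theta nR.
\end{equation}

\medskip\noindent\emph{Step 3: the two sides of a constraint hardly overlap.}
Let $U_q$ have the columns $\sqrt{w_i}\,\Pi u$, where $i\le k$, $v\in V_q$, and
$u$ runs through an orthonormal basis of the range of $P_{v,i}$. Give such a
column the label $\ell(v)$. There are $R$ columns, and $U_qU_q^\top=\Pi S_q\Pi$.
By (\ref{eq:crowd}), Lemma \ref{lem:overlap} applies. For $c=(e,b)$ put
\[
X_c^\pm=U_{e^\pm}\Delta_c^\pm U_{e^\pm}^\top=\sum_iw_i\sum_{v\in V_c^\pm}\Pi P_{v,i}\Pi .
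\]
Apply Lemma \ref{lem:matrix}(ii) to the matrices $U_{e^\pm}\Delta_c^\pm$ and sum
over $c$, using Lemma \ref{lem:matrix}(iii). Then (\ref{eq:loss}) and Lemma
\ref{lem:overlap} give
\begin{equation}\label{eq:far}
\sum_c\|X_c^+-X_c^-\|_1\ge n\tr(\Pi S\Pi)-2n\Av_e\|\Phi_e(U_{e^+}^\top U_{e^-})\|_1
\ge2nR(1-5\theta).
\end{equation}

\medskip\noindent\emph{Step 4: counting dimensions.}
The partial trace of $H_c$ over its first factor is $\sqrt{r_c}\,(X_c^+-X_c^-)$.
The rank of $H_c$ is at most $r_cR_c$, where $R_c=kL(|V_c^+|+|V_c^-|)$. By Lemma
\ref{lem:matrix}(iv),
\[
\|X_c^+-X_c^-\|_1\le\|H_c\|_1/\sqrt{r_c}\le\sqrt{R_c}\,\|H_c\|_2 .
\]
Now $\sum_cR_c=2nR$ by (\ref{eq:count}). So (\ref{eq:far}) and the
Cauchy--Schwarz inequality yield
\[
\sum_c\|H_c\|_2^2\ge2nR(1-5\theta)^2\ge2nR(1-10\theta).
\]
Together with (\ref{eq:H}) and (\ref{eq:cross}), this shows that the first term of
(\ref{eq:two}) is at least $1-12\theta$.
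\end{proof}

\section{Undecidability of antithetic variance reduction\label{sec:main}}

We can now prove the main result. By a \emph{quartic} we mean a polynomial of
degree four with rational coefficients, in any number of variables.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1/2$ be rational. There is an algorithm that maps a Turing
machine to a finite non-empty list of quartics, with the following properties.
\begin{description}
\item[(i)] If the machine halts, some $f$ in the list has $\rho(f)<\varepsilon$,
and a scheme with equal weights achieves a ratio below $\varepsilon$.
\item[(ii)] If the machine does not halt, every $f$ in the list has
$\rho(f)\ge1-\varepsilon$.
\end{description}
Consequently, no algorithm answers ``yes'' for all quartics with
$\rho(f)<\varepsilon$ and ``no'' for all quartics with $\rho(f)\ge1-\varepsilon$,
even if it may do anything at all on other inputs.
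\end{theorem}

\begin{proof}
Let $\theta\le\varepsilon/13$ be the reciprocal of an integer. Apply Theorem
\ref{thm:mip} with $s=\theta^{14}/32$, and then Lemma \ref{lem:mix} with
$t=\theta^{-2}$. List the payoffs $f_\ell$ of the resulting game, for all of its
finitely many labellings. Proposition \ref{prop:yes} gives (i) and Proposition
\ref{prop:no} gives (ii).

Suppose that an algorithm as in the last assertion exists. Run it in parallel on
all members of the list, until one run says ``yes'' or all runs have said ``no''.
By (i) and (ii), the first outcome occurs if the machine halts and the second if
it does not. This decides the halting problem, a contradiction.
\end{proof}

For a polynomial $f$ and a fixed $k$, Wick's formula makes (\ref{eq:ratio}) a
polynomial in the weights and in the covariance matrix of $(\xi_1,\dots,\xi_k)$.
These range over a semialgebraic set. Tarski's procedure \cite{Tarski} therefore
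decides whether some scheme with $k$ paths has a ratio below a given rational
number. So a good scheme can always be found when it exists. What is impossible
is to know when to give up.

\begin{corollary}\label{cor:main}
Let $0<\varepsilon<1/2$ be rational.
\begin{description}
\item[(i)] For every computable function $\kappa$ from quartics to positive
integers, there is a quartic $f$ with $\rho(f)<\varepsilon$ for which every scheme
with at most $\kappa(f)$ paths has ratio at least $1-\varepsilon$.
\item[(ii)] If ZFC is consistent, there is a quartic $f$ with
$\rho(f)\ge1-\varepsilon$ for which ZFC does not prove even
$\rho(f)\ge\varepsilon$.
\end{description}
\end{corollary}

\begin{proof}
If (i) failed, testing whether some scheme with at most $\kappa(f)$ paths has
ratio below $1-\varepsilon$ would contradict Theorem \ref{thm:main}.

For (ii), note that a true inequality $\rho(f)<\varepsilon$ is provable in ZFC, by
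Tarski's procedure for a suitable $k$. Enumerate the machines for which ZFC proves
$\rho(f)\ge\varepsilon$ for every $f$ in the list. By consistency, none of them
halts. If (ii) failed, all non-halting machines would appear, but these cannot be
enumerated.
\end{proof}

\begin{remark}\normalfont\ 
\begin{enumerate}
\item Taking $\varepsilon$ small shows that the best saving $1/\rho(f)$ cannot be
approximated within any constant factor. No computable sequence of lower bounds,
such as a hierarchy of semidefinite relaxations, converges to $\rho(f)$ for all
quartics.
\item Adaptation does not help in case (ii) of Theorem \ref{thm:main}. Suppose
that batches of prescribed sizes are simulated with fresh normal variables, and
that the scheme of each batch is chosen from the past, as in the dynamic estimator
of \cite[Section 6]{BL}. The errors of the batches are martingale differences, and
the lower bound applies conditionally to each. The total variance is still at
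least $1-\varepsilon$ times the crude one.
\item The theorem concerns jointly Gaussian paths, which are the ones obtained by
orthogonal transformations. It says nothing about stratification or quasi-Monte
Carlo. The dimensions (\ref{eq:dims}) are enormous, and the mean of $f_\ell$ is of
course known to be zero. What is ruled out is a general method of choosing
antithetics, not a method for a particular family of contracts.
\end{enumerate}
\end{remark}

\section{Examples of lower degree\label{sec:examples}}

We now show that the degree in Theorem \ref{thm:main} cannot be lowered.

\subsection{Variance and covariance swaps}

Let $f(x)=\langle x,Jx\rangle$, where $J\ne0$ is a symmetric $N\times N$ matrix.
Replacing $f$ by $-f$ if necessary, assume $\tr J\ge0$. Let
$\lambda_1,\dots,\lambda_p$ be the positive eigenvalues of $J$, and let $\nu$ be
the sum of the absolute values of the negative ones. There is a unique level
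$t\in[0,\max_a\lambda_a]$ with $\sum_a(\lambda_a-t)_+=\nu$.

\begin{proposition}\label{prop:quad}
We have $\rho(f)=\sum_{a=1}^p\min(\lambda_a,t)^2/\|J\|_2^2$, and a scheme with $N$
paths attains this value.
\end{proposition}

\begin{proof}
Write $\xi_i=B_i\xi$ with $B_iB_i^\top=\Id_N$, and split $J=J_+-J_-$ into its
positive and negative parts. Put $P_\pm=\sum_iw_iB_i^\top J_\pm B_i$. By
(\ref{eq:quad}), the ratio of the scheme is $\|P_+-P_-\|_2^2/(k\|J\|_2^2)$. Let
$W=\min(P_+,t)$, in the sense of functional calculus, and let
$\phi(x)=x^2-(x-t)_+^2$. Since $0\le W\le t\Id$ and $\tr P_-=k\nu$,
\[
\|P_+-P_-\|_2^2\ge2\tr\big((P_+-P_-)W\big)-\tr W^2\ge\tr\phi(P_+)-2tk\nu .
\]
The function $\phi$ is convex and vanishes at $0$. Lemma \ref{lem:matrix}(v) and
Jensen's inequality give
$\tr\phi(P_+)\ge\sum_{i,a}\phi(w_i\lambda_a)\ge k\sum_a\phi(\lambda_a)$. Finally
$\sum_a\phi(\lambda_a)-2t\nu=\sum_a\min(\lambda_a,t)^2$, which proves the lower
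bound.

For the converse, let $\mu_a$, $a\in\mathbb Z/N\mathbb Z$, be all the eigenvalues
of $J$. We attach a unit vector $u_a$ to each. Suppose that $p'$ of them exceed
$t$. If $p'\ge1$, they are majorised by $(t+\nu,t,\dots,t)$. Horn's theorem
\cite{Horn} gives a symmetric $p'\times p'$ matrix with this spectrum and with
these $\mu_a$ on its diagonal. Writing it as a Gram matrix, we obtain unit vectors
$u_a,u\in\R^{p'}$ with
\[
\sum_{\mu_a>t}\mu_au_au_a^\top=t\Id_{p'}+\nu\,uu^\top .
\]
Attach $u$ to every negative eigenvalue; there are none if $p'=0$. To the remaining
eigenvalues attach orthonormal vectors orthogonal to $\R^{p'}$. Then
$B=\sum_a\mu_au_au_a^\top$ satisfies $\|B\|_2^2=\sum_a\min(\lambda_a,t)^2$.

Take independent standard normal vectors $\zeta_j$, $j\in\mathbb Z/N\mathbb Z$. In
an eigenbasis of $J$, give the $j$th path the coordinates
$\langle\zeta_{j+a},u_a\rangle$. Each path is standard normal, and the sum of $f$
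over the paths is $\sum_j\langle\zeta_j,B\zeta_j\rangle$. Its variance is
$2N\|B\|_2^2$.
\end{proof}

For a variance swap $J\ge0$, and the formula gives $\rho(f)=1$. For the product of
the driving noises of two independent assets, summed over dates, $\tr J=0$ and the
formula gives $\rho(f)=0$.

\subsection{Cubic payoffs}

Let $f$ be a non-constant polynomial of degree at most three, and let $f_2$ be its
component in the second chaos. Put $\rho_2=\rho(f_2)\Var f_2/\Var f$, with
$\rho_2=0$ if $f_2=0$. Then
\[
\rho_2\le\rho(f)\le2\rho_2 .
\]
The first inequality holds because different chaoses are orthogonal. For the
second, take an optimal scheme for $f_2$ and adjoin the reflected paths $-\xi_i$.
This cancels the odd part of $f$, multiplies the variance of the sum of $f_2$ by
four and doubles the number of paths.

If $f$ has rational coefficients, Proposition \ref{prop:quad} computes the
algebraic number $\rho_2$ exactly. For $\varepsilon\le1/3$, the test
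$\rho_2<\varepsilon$ then separates $\rho(f)<\varepsilon$ from
$\rho(f)\ge1-\varepsilon$. So Theorem \ref{thm:main} fails in degree three.

\section{A single antithetic matrix\label{sec:single}}

We return to problem (\ref{eq:pair}). The pair $(\xi,A\xi)$ with equal weights has
variance ratio $1+\Corr(f(\xi),f(A\xi))$. Put
\[
c(f)=\min_{A\in O(N)}\Corr\big(f(\xi),f(A\xi)\big).
\]

\begin{theorem}\label{thm:np}
Let $0<\varepsilon<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised
polynomial-time algorithm distinguishes the quartics with
$c(f)\le-1+\varepsilon$ from those with $c(f)\ge-\varepsilon$. Here a quartic is
given by the full list of its coefficients.
\end{theorem}

Other optimisation problems over the orthogonal group are known to be hard to
approximate \cite{BRS}, while orthogonal alignment with a random tensor is
tractable at high precision \cite{CEMQ}. Our proof uses randomness to destroy
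unwanted symmetries, as O'Donnell, Wright, Wu and Zhou \cite{OWWZ} did for robust
graph isomorphism. It rests on two known results.

The first is H{\aa}stad's theorem \cite{Hastad}. Consider a list of equations
$a_ua_va_w=b$, each with $b=\pm1$ and three distinct unknowns among
$a_1,\dots,a_h\in\{\pm1\}$. Let $p(a)$ be the average of $b\,a_ua_va_w$ over the
list. For each $\delta>0$ it is NP-hard to distinguish $\max p\ge1-\delta$ from
$\max p\le\delta$.

The second is the Hanson--Wright inequality \cite{RV}. If $G$ is a vector of
independent uniform signs, then for an absolute constant $c_0>0$
\[
P\big(|\langle G,WG\rangle-\tr W|>s\big)\le
2\exp\big(-c_0\min(s^2/\|W\|_2^2,\;s/\|W\|_\infty)\big).
\]

\medskip
\begin{proof}[Proof of Theorem \ref{thm:np}]
Fix a rational $0<\delta\le\min(\varepsilon/10,1/40)$ and take an instance of
H{\aa}stad's problem.

\medskip\noindent\emph{Step 1: squaring the equations.}
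Draw a random equation with its unknowns in random order, say $(u,v,w,b)$.
Conditionally on $w$, draw an independent copy $(u',v',w,b')$. Let $\mu$ be the
law of $t=(u,v,u',v',bb')$, and let $n$ be the size of its support, which is
polynomial. Write $\beta_t=bb'$ and $a^t=a_ua_va_{u'}a_{v'}$. For $a\in[-1,1]^h$
define
\begin{align*}
q_0(a)&=\sum_t\mu_t\,a^t=\E\big[\E(a_ua_v\mid w)^2\big]\ge0,\\
q_1(a)&=\sum_t\mu_t\beta_t\,a^t=\E\big[\E(b\,a_ua_v\mid w)^2\big].
\end{align*}
If $p(a)\ge1-\delta$ for a sign vector $a$, then $q_1(a)\ge p(a)^2\ge1-2\delta$.
Suppose instead that $\max p\le\delta$. Being odd and multilinear, $p$ satisfies
$|p|\le\delta$ on $[-1,1]^h$. By polarisation its symmetric trilinear form is at
most $27\delta/6$ there. Now $q_1(a)$ is the value of this form at $(a,a,a')$,
where $a'_w=\E(b\,a_ua_v\mid w)\in[-1,1]$. Hence $q_1\le9\delta/2$ on the cube.

\medskip\noindent\emph{Step 2: the payoff.}
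Choose rationals $\kappa_t\geq0$ of polynomial size with
$\sum_t|\kappa_t^2-\mu_t|\le\delta$. Let $L$ be a large integer and $N=2hL$. Split
$\R^N$ into coordinate blocks of dimension $L$, with inclusions
$I_{u,s}:\R^L\to\R^N$ for $u\le h$ and $s\in\{0,1\}$. Put
$I_{t,s}=I_{u,s}\otimes I_{v,s}\otimes I_{u',s}\otimes I_{v',s}$. Let
$G=(G_t)_t$, with $G_t\in(\R^L)^{\otimes4}$, consist of $nL^4$ independent uniform
signs. Define
\[
T=\sum_t\kappa_t\,(I_{t,0}-\beta_tI_{t,1})\,G_t,\qquad
f(x)=\sum_{i,j,k,l}T_{ijkl}\,{:}x_ix_jx_kx_l{:}\,,
\]
where the colons denote the Wick product. By Wick's formula,
\[
\Psi(A):=\Cov\big(f(\xi),f(A\xi)\big)=\sum_{\sigma\in S_4}\langle T,A^{\otimes4}\sigma T\rangle,
\]
where $\sigma$ permutes the tensor factors.

\medskip\noindent\emph{Step 3: the mean over $G$.}
We have
\[
\E_G\Psi(A)=\sum_t\kappa_t^2\sum_{s,s'}(-\beta_t)^{s+s'}\sum_\sigma
\tr\big(I_{t,s}^\top A^{\otimes4}\sigma I_{t,s'}\big).
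\]
Each trace is a product, over the cycles of $\sigma$, of traces of $L\times L$
contractions. It has modulus at most $L^3$ if $\sigma$ is not the identity. For
the identity it equals $L^4(a^{ss'})^t$, where
$a^{ss'}_u=\tau(I_{u,s}^\top AI_{u,s'})\in[-1,1]$. Set
\[
\Theta(A)=q_0(a^{00})+q_0(a^{11})-q_1(a^{01})-q_1(a^{10}).
\]
As $\sum_t\kappa_t^2\le2$, we get
$|L^{-4}\E_G\Psi(A)-\Theta(A)|\le4\delta+184/L\le5\delta$ once $L\ge184/\delta$.

\medskip\noindent\emph{Step 4: uniformity in $A$.}
The linear map $G\mapsto T$ has norm at most $(2\sum_t\kappa_t^2)^{1/2}\le2$. So
$\Psi(A)$ is a quadratic form in $G$ whose matrix has operator norm at most $96$
and Hilbert--Schmidt norm at most $96\sqrt n\,L^2$. For fixed $A$, the
Hanson--Wright inequality gives
\[
P\big(|\Psi(A)-\E_G\Psi(A)|>\delta L^4\big)\le2\exp(-c_1\delta^2L^4/n)
\]
with an absolute constant $c_1>0$. Both $\Psi$ and its mean are Lipschitz on
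$O(N)$ for the operator norm, with constant $96|T|^2\le384\,nL^4$ in the first
case and $384\,nL^4$ in the second. The group has a net of mesh
$\gamma=\delta/(384n)$ with at most $(3/\gamma)^{4h^2L^2}$ points. A union bound
shows that, for some $L$ polynomial in $h$ and $n$, with probability at least
$0.99$
\begin{equation}\label{eq:unif}
|L^{-4}\Psi(A)-\Theta(A)|\le8\delta\qquad\text{for all }A\in O(N).
\end{equation}

Assume (\ref{eq:unif}). Since $\Theta(\Id)=2$, we have
$|L^{-4}\Var f-2|\le8\delta$. If $p(a)\ge1-\delta$, let $A$ exchange the blocks
$(u,0)$ and $(u,1)$ with the sign $a_u$, for each $u$. Then
$\Theta(A)=-2q_1(a)\le-2+4\delta$, and
\[
c(f)\le\frac{-2+12\delta}{2+8\delta}\le-1+10\delta .
\]
If $\max p\le\delta$, then $\Theta\ge-9\delta$ everywhere, and
$c(f)\ge-17\delta/(2-8\delta)\ge-10\delta$. The quartic $f$ is produced in
randomised polynomial time, which completes the reduction.
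\end{proof}

\appendix

\section{Appendix}

We collect the matrix inequalities used above. All of them are standard; see
\cite{Bhatia} for background.

\begin{lemma}\label{lem:matrix}
Let $U,U'$ be real matrices with the same number of rows, and put $Y=UU^\top$ and
$Y'=U'U'^\top$.
\begin{description}
\item[(i)] $\|U^\top U'\|_1\le(\tr Y\cdot\tr Y')^{1/4}\,\big(\tr(Y^{1/2}Y'^{1/2})\big)^{1/2}$.
\item[(ii)] $\|Y-Y'\|_1\ge\tr Y+\tr Y'-2\|U^\top U'\|_1$.
\item[(iii)] The maps $\Phi_e$ of Section \ref{sec:games} satisfy
$\|\Phi_e(C)\|_1=\sum_b\|\Delta^+_{e,b}C\Delta^-_{e,b}\|_1\le\|C\|_1$.
\item[(iv)] A partial trace does not increase the trace norm.
\item[(v)] If $\phi$ is convex on $[0,\infty)$ and $\phi(0)=0$, then
$\tr\phi(Y+Y')\ge\tr\phi(Y)+\tr\phi(Y')$.
\end{description}
\end{lemma}

\begin{proof}
Polar decomposition gives $\|U^\top U'\|_1=\|Y^{1/2}Y'^{1/2}\|_1$. For (i), apply
H\"older's inequality for Schatten norms, with exponents $4,2,4$, to
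$Y^{1/4}\,(Y^{1/4}Y'^{1/4})\,Y'^{1/4}$. For (ii), use the Powers--St{\o}rmer
inequality $\|Y-Y'\|_1\ge\|Y^{1/2}-Y'^{1/2}\|_2^2$ (see \cite{PS}), expand the
square and bound $\tr(Y^{1/2}Y'^{1/2})$ by the trace norm.

In (iii) the blocks have disjoint sets of rows and of columns, so their trace
norms add. Moreover $\Phi_e(C)$ is the mean of
$(\sum_b\epsilon_b\Delta^+_{e,b})\,C\,(\sum_b\epsilon_b\Delta^-_{e,b})$ over
independent signs $\epsilon_b$, and the two outer factors are orthogonal matrices.

Statement (iv) follows by duality from $\|\Id\otimes B\|_\infty=\|B\|_\infty$.

Statement (v) is Rotfel'd's inequality. The matrix $Y+Y'$ has the same non-zero
eigenvalues as the Gram matrix of the columns of $(U\;\,U')$. Deleting the
off-diagonal blocks of the latter averages it with an orthogonal conjugate, and so
does not increase the convex function $\tr\phi$. The remaining blocks $U^\top U$
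and $U'^\top U'$ have the non-zero eigenvalues of $Y$ and $Y'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} S. del Ba\~no Rollin and J.-A. L\'azaro-Cam\'{\i}, Antithetic
variates in higher dimensions, arXiv:0902.4211.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket, Tight hardness of the
non-commutative Grothendieck problem, \emph{Theory Comput.} 13 (2017).

\bibitem{CCFR} R. Casarin, R. V. Craiu, L. Frattarolo and C. P. Robert, Living on
the edge: an unified approach to antithetic sampling, \emph{Statist. Sci.} 39
(2024), 115--136.

\bibitem{CLP} S. Chattopadhyay, S. Liu and S. Panigrahi, On the optimality of
antithetic randomization for cross-validation, arXiv:2608.08089.

\bibitem{CEMQ} J. Chizewer, S. Everett, D. Mithal and Y. Qiao, Random tensor
isomorphism under orthogonal and unitary actions, arXiv:2603.27128.

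\bibitem{CM} R. V. Craiu and X.-L. Meng, Multiprocess parallel antithetic coupling
for backward and forward Markov chain Monte Carlo, \emph{Ann. Statist.} 33 (2005).

\bibitem{CMPS} E. Culf, K. Mastel, C. Paddock and T. Spirig, The quantum smooth
label cover problem is undecidable, arXiv:2510.03477.

\bibitem{DSV} I. Dinur, D. Steurer and T. Vidick, A parallel repetition theorem
for entangled projection games, \emph{Comput. Complexity} 24 (2015);
arXiv:1310.4113.

\bibitem{FK} U. Feige and J. Kilian, Two-prover protocols: low error at affordable
rates, \emph{SIAM J. Comput.} 30 (2000).

\bibitem{GJNS} W. Gangbo, D. Jekel, K. Nam and D. Shlyakhtenko, Duality for
optimal couplings in free probability, \emph{Comm. Math. Phys.} 396 (2022).

\bibitem{HMa} J. M. Hammersley and J. G. Mauldon, General principles of antithetic
variates, \emph{Proc. Cambridge Philos. Soc.} 52 (1956), 476--481.

\bibitem{HM} J. M. Hammersley and K. W. Morton, A new Monte Carlo technique:
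antithetic variates, \emph{Proc. Cambridge Philos. Soc.} 52 (1956), 449--475.

\bibitem{Hastad} J. H{\aa}stad, Some optimal inapproximability results,
\emph{J. ACM} 48 (2001), 798--859.

\bibitem{Hol} T. Holenstein, Parallel repetition: simplification and the
no-signaling case, \emph{Theory Comput.} 5 (2009).

\bibitem{Horn} A. Horn, Doubly stochastic matrices and the diagonal of a rotation
matrix, \emph{Amer. J. Math.} 76 (1954), 620--630.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University
Press, 1997.

\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen,
$\mathrm{MIP}^*=\mathrm{RE}$, \emph{Comm. ACM} 64 (2021); full version
arXiv:2001.04383.

\bibitem{JSW} J. Jia, L. Shen and G. Wang, Couple to control: joint initial noise
design in diffusion models, arXiv:2605.11311.

\bibitem{MS} H. Mousavi and T. Spirig, A quantum unique games conjecture,
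\emph{ITCS} 2025; arXiv:2409.20028.

\bibitem{OWWZ} R. O'Donnell, J. Wright, C. Wu and Y. Zhou, Hardness of robust
graph isomorphism, Lasserre gaps, and asymmetry of random graphs, \emph{SODA} 2014.

\bibitem{PS} R. T. Powers and E. St{\o}rmer, Free states of the canonical
anticommutation relations, \emph{Comm. Math. Phys.} 16 (1970), 1--33.

\bibitem{RZE} H. Ren, S. Zhao and S. Ermon, Adaptive antithetic sampling for
variance reduction, \emph{ICML} 2019.

\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and
sub-Gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013).

\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and
Geometry}, University of California Press, 1951.

\bibitem{Wy} R. Wydaeghe, The uncomputability of Gaussian network capacity,
arXiv:2612.51166.

\end{thebibliography}

\end{document}
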